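# Information-Maximising Priors Are Minimax up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical way to choose a prior is to maximise the mutual information between the parameter and the data. We prove that this prior solves the frequentist estimation problem at every sample size and in every dimension. For Gaussian regression over any compact star-shaped class, the risk of its posterior mean is at most 7 times the minimax risk, and the risk of a posterior draw is at most 13 times the minimax risk. Its posterior also has optimal sample complexity, up to constants, over arbitrary compact classes, and in every compact i.i.d. model whose Kullback–Leibler divergence is comparable to the squared Hellinger distance. No entropy, prior mass or smoothness conditions are needed. We also show that the minimax risk of every compact convex regression class is determined, up to universal constants, by the difference between its channel capacities at two noise levels. Neither the capacity nor its derivative has this property.

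## 1 Introduction

Suppose that we observe
$$y_i=f^\star(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
at fixed inputs $x_1,\dots,x_n$. We identify each function with its vector of values, and assume that $f^\star$ lies in a known compact set $\mathcal F\subset\mathbb R^n$. Unless stated otherwise, the noise variables are independent $\mathcal N(0,1/\eta)$. The benchmark is the minimax risk
$$M(\eta):=\inf_{\hat f}\sup_{f^\star\in\mathcal F}\mathbb E\|\hat f(y)-f^\star\|^2 .$$
Dividing our risks by $n$ gives the usual excess risk.

The *information gain* $\gamma_\rho(\eta)$ of a prior $\rho$ is the mutual information between $f^\star\sim\rho$ and $y$. For a Gaussian process prior with kernel matrix $K$, it equals $\frac12\log\det(I+\eta K)$, and $2\eta\gamma_\rho'(\eta)$ is the effective dimension. Flynn (2025) introduced the *relative information gain*
$$\gamma_\rho(\eta,\beta):=\gamma_\rho(\eta)-\gamma_\rho(\beta),\qquad \beta<\eta,$$
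for such priors. He showed that it bounds the risk of Gaussian process regression without the logarithmic loss that the information gain can incur.

This suggests a way to treat classes that have no kernel and no spectrum. Define the *capacity* and the *relative capacity* of $\mathcal F$ by
$$\Gamma(\eta):=\max_\rho\gamma_\rho(\eta),\qquad \Gamma(\eta,\beta):=\Gamma(\eta)-\Gamma(\beta),$$
where $\rho$ ranges over priors on $\mathcal F$. We call a maximiser $\pi_\eta$ a *reference prior*, after Bernardo (1979). That name is often reserved for a large-sample limit. Here it always means the exact maximiser for the experiment at hand.

A reference prior is defined without mentioning the estimation loss. Its classical guarantee is cumulative: an average of Bayes estimators over noise levels has risk at most $2\Gamma(\eta)/\eta$. This bound can exceed $M(\eta)$ by an unbounded factor, and it does not concern the posterior given all the data. We ask whether that posterior is nevertheless optimal, and whether the capacity determines the minimax risk once we pass to differences. Both answers are positive.

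### 1.1 Contributions

Our main result is Theorem 7. If $\mathcal F$ is star-shaped, and in particular if it is convex, then for every $f^\star\in\mathcal F$ the reference posterior and its mean $\hat f$ satisfy
$$\mathbb E\int\|g-f^\star\|^2\,d\pi_\eta(g\mid y)\le13\,M(\eta),\qquad \mathbb E\|\hat f-f^\star\|^2\le7\,M(\eta).$$
For an arbitrary compact set, both risks are at most $5M(\eta/8)$. These statements concern the ordinary, untempered posterior and have no additive remainder. Theorem 8 gives a high-probability PAC-Bayesian version for sub-Gaussian noise. Theorem 10 covers i.i.d. models, including density estimation and random-design regression.

Our second result, Theorem 2, shows that every convex class satisfies
$$\tfrac1{64}\,\eta M(\eta)\le\Gamma(\eta)-\Gamma(\eta/4)\le(\log2)\,\eta M(\eta).$$
The finite difference is essential. In contrast to the Gaussian process case, the derivative can be too small by an unbounded factor (Proposition 3). Theorem 11 is the counterpart for convex classes of densities with bounded ratios. There, $n$ times the minimax risk is comparable to the capacity of $2n$ observations minus that of $n$ observations.

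### 1.2 Outline

Section 2 discusses earlier work. Section 3 relates the relative capacity to the minimax risk. Section 4 analyses the reference posterior in model (1), and Section 5 treats i.i.d. observations. Proofs that are not in the main text are in the appendices.

## 2 Related Work

### 2.1 Priors that Maximise Information

The criterion is the basis of reference analysis (Bernardo, 1979; Berger, Bernardo and Sun, 2009). Its maximum equals the minimax redundancy of universal coding (Kemperman, 1974). For smooth parametric families of fixed dimension, Clarke and Barron (1994) showed that Jeffreys' prior is an asymptotic maximiser. Exact maximisers are typically discrete (Berger, Bernardo and Mendoza, 1989).

The closest work in aim is that of Mattingly et al. (2018) and Abbott and Machta (2023), who advocate the exact maximiser for models with many parameters. Abbott and Machta find numerically that it avoids the large posterior bias that Jeffreys' prior produces in high dimensions. They also interpret the slope of the capacity as an effective dimension. Our results supply guarantees behind both proposals. We are not aware of an earlier general comparison between the risk of this posterior and the minimax risk.

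### 2.2 Minimax Rates and Posterior Contraction

Haussler and Opper (1997) and Yang and Barron (1999) connect cumulative risk, global entropy and minimax risk. The resulting minimax rates are sharp under a richness condition that excludes parametric behaviour. Local entropy (Le Cam, 1973; Birgé, 1983) avoids that restriction. It characterises the rate for convex sets (Neykov, 2023), star-shaped sets (Prasadan and Neykov, 2024) and bounded convex density classes (Shrotriya and Neykov, 2022). The estimators in these characterisations are built from packings. Least squares is not always rate-optimal, even over convex sets (Chatterjee, 2014). Pathak and Zhivotovskiy (2026) and Khribch and Chérief-Abdellatif (2026) relate risks integrated over all noise levels to the Gaussian width.

Priors can be designed to have optimal risk. Examples are least favourable priors and uniform priors on suitably tuned nets (Ghosal, Ghosh and van der Vaart, 2000; Birgé, 2015). Our question concerns a prior that is already prescribed by another principle. The localised bounds of Catoni (2007), Khribch and Alquier (2024) and Flynn (2025) give sharp rates once the local behaviour of the prior is controlled. We show that maximising information provides this control automatically. The averaged posterior used in our proofs also appears in Catoni's localisation.

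## 3 Capacity, Relative Capacity and Minimax Risk

For a family of laws $(P_\theta)$ and a prior $\rho$, write $P_\rho:=\int P_\theta\,d\rho$. Let $I(\rho)$ be the mutual information between $\theta\sim\rho$ and $Y\sim P_\theta$. For every law $Q$,
$$\int\mathrm{KL}(P_\theta\|Q)\,d\rho(\theta)=I(\rho)+\mathrm{KL}(P_\rho\|Q).\tag{2}$$
In model (1), put $P_g^\beta:=\mathcal N(g,I/\beta)$. Then (2) gives, for every $f\in\mathbb R^n$,
$$\gamma_\rho(\beta)+\mathrm{KL}(P^\beta_\rho\|P^\beta_f)=\frac\beta2\int\|g-f\|^2\,d\rho(g).\tag{3}$$

Let $m_\rho(\eta)$ be the Bayes risk under squared loss, which is non-increasing in $\eta$. The identity of Guo, Shamai and Verdú (2005) and the minimax theorem (Appendix A) state that
$$\gamma_\rho(\eta,\beta)=\frac12\int_\beta^\eta m_\rho(s)\,ds,\qquad M(\eta)=\sup_\rho m_\rho(\eta).\tag{4}$$

**Lemma 1.** *For every prior $\rho$ on $\mathcal F$ and all $\eta>\beta>0$,*
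$$\gamma_\rho(\eta,\beta)\le\tfrac12(\eta-\beta)M(\beta).$$
*If $\mathcal F$ is star-shaped, then $\beta M(\beta)\le\eta M(\eta)$ and*
$$\gamma_\rho(\eta,\beta)\le\tfrac12\,\eta M(\eta)\log(\eta/\beta).$$

*Proof.* The first claim follows from (4). Now translate $\mathcal F$ so that it is star-shaped about the origin. The quantity $sM(s)$ is the minimax risk over $\sqrt s\,\mathcal F$ with unit noise, and these sets increase with $s$. Hence $m_\rho(s)\le M(s)\le\eta M(\eta)/s$ for $s\le\eta$. Integrating gives the last claim. ∎

To bound a difference of capacities from below, we must improve on a prior that is already optimal at level $\beta$. We do so by adding an independent signal, as in superposition coding (Cover, 1972).

**Theorem 2.** *If $\mathcal F$ is compact and convex, then for all $\eta>\beta>0$,*
$$\frac18\Big(1-\sqrt{\beta/\eta}\Big)^3\eta M(\eta)\;\le\;\Gamma(\eta,\beta)\;\le\;\gamma_{\pi_\eta}(\eta,\beta)\;\le\;\frac12\log(\eta/\beta)\,\eta M(\eta).$$

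*Proof.* The last two inequalities follow from $\Gamma(\beta)\ge\gamma_{\pi_\eta}(\beta)$ and Lemma 1. For the first, set
$$a=\tfrac12(\sqrt\eta+\sqrt\beta),\qquad b=\tfrac12(\sqrt\eta-\sqrt\beta),\qquad t=\sqrt\beta/a<1.$$
Fix a prior $\rho$. Let $U\sim\pi_\beta$, $W\sim\rho$ and $Z,Z'\sim\mathcal N(0,I)$ be independent, and define
$$S=aU+bW+Z,\qquad S'=tS+\sqrt{1-t^2}\,Z'.$$
Thus $S'$ is $\sqrt\beta\,U+tbW$ plus standard Gaussian noise. By convexity, $(aU+bW)/\sqrt\eta\in\mathcal F$, so
$$\Gamma(\eta)\ge I(U,W;S)=I(U;S)+\gamma_\rho(b^2).$$
Data processing and the chain rule give
$$I(U;S)\ge I(U;S')=I(U,W;S')-I(W;S'\mid U)\ge I(U;S'\mid W)-I(W;S'\mid U).$$
The right-hand side equals $\Gamma(\beta)-\gamma_\rho(t^2b^2)$. Since $b^2\le\eta$, (4) yields
$$\Gamma(\eta,\beta)\ge\gamma_\rho(b^2,t^2b^2)\ge\tfrac12b^2(1-t^2)\,m_\rho(\eta).$$
With $\tau=\sqrt{\beta/\eta}$, we have $b^2=\eta(1-\tau)^2/4$ and
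$$1-t^2=\frac{(1-\tau)(1+3\tau)}{(1+\tau)^2}\ge1-\tau .$$
Taking the supremum over $\rho$ completes the proof. ∎

### 3.1 Illustrative Examples

The capacity itself can be too large. For $\mathcal F=[0,1]$ we have $\eta M(\eta)\le1$, whereas the uniform prior gives $\Gamma(\eta)\ge\frac12\log(\eta/(2\pi e))$.

For a Gaussian process prior, Flynn (2025) showed that $\gamma_\rho(\eta,\eta/4)$ and $\eta\gamma_\rho'(\eta)$ are comparable. One might therefore expect Theorem 2 to hold with the effective dimension $2\eta\Gamma'(\eta)$ in place of the relative capacity. It does not.

**Proposition 3.** *Let $\mathcal F=\{g\in\mathbb R^n:g_i\ge0,\ \sum_ig_i\le1\}$. For all large $n$, there is a point $\eta$ at which $\Gamma$ is differentiable and*
$$\eta M(\eta)\ge\log n,\qquad \eta\Gamma'(\eta)=O\big(\sqrt{\log n\,\log\log n}\big).$$

The capacity almost stops growing just after the vertices become distinguishable. The proof is in Appendix B.

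## 4 Excess Risk Bounds for Reference Posteriors

The first two lemmas do not use Gaussianity. Let $(\Theta,d)$ be a compact metric space. Let $(P_\theta)_{\theta\in\Theta}$ be laws on a standard Borel space such that
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le L\,d(\theta,\theta')^2\tag{5}$$
for some finite $L$. The *redundancy* of a prior $\pi$ at $\theta$ is $D_\pi(\theta):=\mathrm{KL}(P_\theta\|P_\pi)$. It is bounded, by (5) and convexity. The following facts are classical (Kemperman, 1974), and we include a proof in Appendix A.

**Lemma 4.** *A maximiser $\pi$ of $I$ exists. Every maximiser satisfies $D_\pi(\theta)\le I(\pi)$ for all $\theta$, with equality $\pi$-almost surely.*

For any prior $\pi$, define
$$\Delta_\pi(\theta):=\big(D_\pi(\theta)-\operatorname*{ess\,inf}_\pi D_\pi\big)_+ .$$
By Lemma 4, $\Delta_\pi$ vanishes identically when $\pi$ is a reference prior.

Fix the true parameter $\theta^\star$. Draw $Y\sim P_{\theta^\star}$, and then draw $\theta$ from the posterior $\pi(\cdot\mid Y)$. Let $\mu$ be the joint law of $(\theta,Y)$. Let $\bar\rho$ be the marginal law of $\theta$, and let $\mu_\theta$ be the conditional law of $Y$ given $\theta$. The key step is that, on average, $\mu_\theta$ is close to $P_\theta$. In other words, the data look as if they had been generated by the posterior draw.

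**Lemma 5.** *For all priors $\pi$ and $\rho$,*
$$\mathrm{KL}(\rho\|\pi)\ge\operatorname*{ess\,inf}_\pi D_\pi-I(\rho).\tag{6}$$
*Moreover, $\mathrm{KL}(\bar\rho\|\pi)\le D_\pi(\theta^\star)$ and*
$$\kappa:=\int\mathrm{KL}(\mu_\theta\|P_\theta)\,d\bar\rho(\theta)\le I(\bar\rho)+\Delta_\pi(\theta^\star).\tag{7}$$

*Proof.* For (6) we may assume that $\rho\ll\pi$. By (2) and data processing,
$$\operatorname*{ess\,inf}_\pi D_\pi\le\int D_\pi\,d\rho=I(\rho)+\mathrm{KL}(P_\rho\|P_\pi)\le I(\rho)+\mathrm{KL}(\rho\|\pi).$$
Next, compare $\mu$ with the Bayesian joint law $\pi(d\theta)P_\theta(dy)$. They have the same conditional law of $\theta$ given $Y$. Their divergence is therefore that of their $Y$-marginals, which is $D_\pi(\theta^\star)$. Applying the chain rule in the other order gives
$$D_\pi(\theta^\star)=\mathrm{KL}(\bar\rho\|\pi)+\kappa .$$
Both remaining claims follow from this identity and (6). ∎

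The total information $I(\pi)$, which may be very large, does not appear in (7). Only the information gain of $\bar\rho$ remains.

We return to model (1). The posterior risk is
$$V:=\mathbb E\int\|g-f^\star\|^2\,d\pi(g\mid y)=\int\|g-f^\star\|^2\,d\bar\rho(g).$$

**Proposition 6.** *For every prior $\pi$ on $\mathcal F$, every $f^\star\in\mathcal F$ and every $\beta\in(0,\eta/4)$,*
$$V\le\frac{\gamma_{\bar\rho}(\eta,\beta)+\gamma_{\bar\rho}(\eta/2,\beta)+\Delta_\pi(f^\star)}{\eta/4-\beta}.$$

*Proof.* Let $N=\mathcal N(0,I/\eta)$, and let $W_2$ denote the quadratic Wasserstein distance. If $(u,u')$ is a coupling of two laws $\nu$ and $\nu'$, then joint convexity of the divergence gives
$$\mathrm{KL}(\nu*N\|\nu'*N)\le\mathbb E\,\mathrm{KL}(P^\eta_u\|P^\eta_{u'})=\tfrac\eta2\,\mathbb E\|u-u'\|^2 .$$
This smoothing bound is well known (see Bobkov, Gentil and Ledoux, 2001). Combining it with the Gaussian transport inequality of Talagrand (1996), which is the second inequality below, we obtain
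$$\mathrm{KL}(P_g^{\eta/2}\|\mu_g*N)\le\tfrac\eta2W_2^2(P_g^\eta,\mu_g)\le\mathrm{KL}(\mu_g\|P_g^\eta).\tag{8}$$
Doubling the noise variance has thus reversed the order of the arguments.

Now average over $g\sim\bar\rho$. Since $\int\mu_g\,d\bar\rho(g)=P^\eta_{f^\star}$, joint convexity gives
$$\mathrm{KL}(P^{\eta/2}_{\bar\rho}\|P^{\eta/2}_{f^\star})\le\kappa .$$
By (3), the left-hand side equals $\eta V/4-\gamma_{\bar\rho}(\eta/2)$. Using (7), we get
$$\tfrac\eta4V\le\gamma_{\bar\rho}(\eta)+\gamma_{\bar\rho}(\eta/2)+\Delta_\pi(f^\star).$$
Finally, (3) implies $2\gamma_{\bar\rho}(\beta)\le\beta V$. Subtracting $\beta V$ on the left and $2\gamma_{\bar\rho}(\beta)$ on the right proves the claim. ∎

The terms in this bound parallel those in Flynn's. For $\pi=\mathcal N(0,K)$, a direct calculation gives $\Delta_\pi(f)=\frac12f^\top(K+I/\eta)^{-1}f$, which is at most half the squared RKHS norm. For a reference prior, that term disappears.

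**Theorem 7.** *Let $\mathcal F\subset\mathbb R^n$ be compact, let $\pi=\pi_\eta$ be a reference prior, and let $\hat f$ be the posterior mean. For every $f^\star\in\mathcal F$,*
$$\mathbb E\|\hat f-f^\star\|^2\le V\le5M(\eta/8).$$
*If $\mathcal F$ is star-shaped, then*
$$V\le13M(\eta)\qquad\text{and}\qquad\mathbb E\|\hat f-f^\star\|^2\le7M(\eta).$$

*Proof.* The first inequality is Jensen's. Taking $\beta=\eta/8$ in Proposition 6 and applying Lemma 1 gives
$$V\le\frac8\eta\cdot\frac12\Big(\frac{7\eta}8+\frac{3\eta}8\Big)M(\eta/8)=5M(\eta/8).$$
For star-shaped $\mathcal F$, take $\beta=\eta/13$ and use the second part of Lemma 1:
$$V\le\frac{52}9\cdot\frac12\Big(\log13+\log\frac{13}2\Big)M(\eta)\le13M(\eta).$$

It remains to bound $R:=\mathbb E\|\hat f-f^\star\|^2$. The Jacobian of $\hat f$ is the bounded matrix $\eta\operatorname{Cov}(g\mid y)$. With $(g,y)\sim\mu$, Gaussian integration by parts gives
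$$\mathbb E\langle y-f^\star,g-f^\star\rangle=\mathbb E\langle y-f^\star,\hat f-f^\star\rangle=\mathbb E\operatorname{tr}\operatorname{Cov}(g\mid y)=V-R.$$
Hence
$$R=\mathbb E\langle g-y,\,g-f^\star\rangle=\mathbb E\big\langle g-\mathbb E[y\mid g],\,g-f^\star\big\rangle .$$
The distance between the means of two laws is at most their $W_2$ distance. So (8) gives $\mathbb E\|g-\mathbb E[y\mid g]\|^2\le2\kappa/\eta$, and Cauchy–Schwarz gives $R^2\le2\kappa V/\eta$. By (7), (3) and Lemma 1,
$$\kappa\le\gamma_{\bar\rho}(\eta/13)+\gamma_{\bar\rho}(\eta,\eta/13)\le\frac{\eta V}{26}+\frac\eta2M(\eta)\log13\le\frac\eta2(1+\log13)M(\eta).$$
Therefore $R\le\sqrt{13(1+\log13)}\,M(\eta)\le7M(\eta)$. ∎

For general compact sets, some change of noise level is unavoidable (Appendix B).

The same prior also works when the noise is only sub-Gaussian, provided that the likelihood is tempered.

**Theorem 8.** *Suppose that $\mathbb E\exp\langle u,\varepsilon\rangle\le\exp(\|u\|^2/(2\eta))$ for all $u\in\mathbb R^n$. Let $\pi_\eta$ and $M$ be defined by the Gaussian model, and let*
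$$dQ(g)\propto\exp\big(-\tfrac\eta4\|g-y\|^2\big)\,d\pi_\eta(g).$$
*For every $f^\star\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\int\|g-f^\star\|^2\,dQ(g)\le37M(\eta/8)+\frac{32}\eta\log\frac1\delta .$$

The proof is in Appendix C. For convex $\mathcal F$, Lemma 1 and Theorem 2 show that the bound is of order $[\Gamma(\eta,\eta/4)+\log(1/\delta)]/\eta$. Thus every compact convex class has an excess risk bound of Flynn's form whose leading term is minimax.

## 5 Rates of Convergence for Density Classes

We now observe $Y_1,\dots,Y_n$, drawn independently from a density $p^\star\in\mathcal P$ on a standard Borel space. Write $h^2(p,q):=\int(\sqrt p-\sqrt q)^2$, and recall that $h^2\le\mathrm{KL}$.

**Assumption 1.** The class $\mathcal P$ is compact for $h$, and there is $B\ge1$ such that $\mathrm{KL}(p\|q)\le Bh^2(p,q)$ for all $p,q\in\mathcal P$.

The inequality holds for densities bounded above and below. It also holds for random-design regression with uniformly bounded functions and Gaussian noise, and for binary regression with probabilities bounded away from 0 and 1.

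Let $\gamma_{\rho,n}$ be the information gain from $n$ observations, and let $\Gamma_n:=\max_\rho\gamma_{\rho,n}$. Condition (5) holds with $L=nB$, so a reference prior $\pi_n$ exists. Define
$$M_n:=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E_p\,\mathrm{KL}(p\|\hat p),\qquad m_{\rho,k}:=\gamma_{\rho,k+1}-\gamma_{\rho,k}.$$
By the chain rule and (2), $m_{\rho,k}$ is the Bayes risk under KL loss with $k$ observations. In particular, it is non-increasing in $k$ and at most $M_k$.

### 5.1 Bounds on the Posterior Risk

Let $V:=\mathbb E\int h^2(p,p^\star)\,d\pi(p\mid Y_{1:n})$, and define $\bar\rho$ and $\kappa$ as in Section 4. The next proposition replaces the transport argument. Its proof, in Appendix D.1, tests $p^\star$ against an estimate computed from a second sample, which is generated by the posterior draw.

**Proposition 9.** *Under Assumption 1, every prior satisfies $nV\le3\kappa+9\gamma_{\bar\rho,n}$.*

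**Theorem 10.** *Under Assumption 1, for every $n\ge1$, every reference prior $\pi_n$ and every $p^\star\in\mathcal P$,*
$$\mathbb E\int h^2(p,p^\star)\,d\pi_n(p\mid Y_{1:n})\le24\,M_{\lfloor n/(24B)\rfloor}.$$

*Proof.* Let $j=\lfloor n/(24B)\rfloor$. Proposition 9 and (7) give $nV\le12\gamma_{\bar\rho,n}$. By (2),
$$\gamma_{\bar\rho,j}\le j\int\mathrm{KL}(p\|p^\star)\,d\bar\rho(p)\le jBV.$$
Each further observation adds at most $M_j$ to the information gain. Thus $nV\le12jBV+12nM_j\le nV/2+12nM_j$. ∎

Suppose that some estimator has worst-case squared Hellinger risk $\epsilon$ with $j$ observations. Projecting it onto $\mathcal P$ shows that $M_j\le4B\epsilon$. The reference posterior therefore has risk at most $96B\epsilon$ whenever $n\ge24Bj$.

Some comparison of the two divergences is needed. Consider $p_0=\delta_0$ and $p_i=\frac12(\delta_0+\delta_i)$ for $1\le i\le k$, where $k>4^n$. Every prior gives the all-zero sample probability at least $2^{-n}$, so
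$$D_\pi(p_0)\le n\log2<\tfrac12\log k\le\Gamma_n.$$
Lemma 4 also holds for finite models, and it forces $\pi_n(p_0)=0$. The posterior risk at $p_0$ is then $2-\sqrt2$. Yet the rule that reports $p_i$ on seeing $i\ge1$, and $p_0$ otherwise, errs with probability at most $2^{-n}$.

### 5.2 Rates of Convergence for Convex Classes

**Theorem 11.** *Let $\mathcal P$ be convex and compact for $h$, and suppose that $p\le bq$ for all $p,q\in\mathcal P$. There is a constant $C_b$, depending only on $b$, such that for all $n\ge3$,*
$$\frac{\Gamma_{2n}-\Gamma_n}n\le M_n\le C_b\,\frac{\Gamma_{2n}-\Gamma_n}n$$
*and*
$$\sup_{p^\star\in\mathcal P}\mathbb E\int\mathrm{KL}(p^\star\|p)\,d\pi_n(p\mid Y_{1:n})\le C_bM_n .$$

The proof is in Appendix D.2. Since $\Gamma_n$ is the minimax redundancy, the optimal cumulative risk determines the optimal risk at each sample size, with no richness condition. The same formula covers parametric classes, where $\Gamma_n/n$ is too large by a factor of $\log n$, and nonparametric classes.

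## 6 Discussion

Maximising the information gain makes the redundancy constant almost surely under the prior. We have shown that this property forces the posterior to concentrate at the minimax rate. Exact maximisation is not required. By Proposition 6, any prior satisfies
$$V\le5M(\eta/8)+8\Delta_\pi(f^\star)/\eta .$$
The penalty is controlled by the oscillation of the "bias pressure" $D_\pi-I(\pi)$ of Abbott and Machta (2023).

Our results are statistical, and we do not give an efficient way to compute reference priors in high dimensions. Other open questions are the best constants in Theorem 7, and whether Theorem 11 has an analogue for random-design regression over convex function classes.

## Appendix A. Auxiliary Results

We use the Donsker–Varadhan formula
$$\log\int e^G\,dP=\sup_Q\Big\{\int G\,dQ-\mathrm{KL}(Q\|P)\Big\}.$$

We also use the minimax theorem of decision theory (Le Cam, 1986, Chapter 2). Suppose that the parameter and action spaces are compact metric spaces, the loss is continuous, and the experiment is dominated and continuous in total variation. Then the minimax risk over randomised rules equals the supremum of the Bayes risks.

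We apply this with action space $\operatorname{conv}\mathcal F$ in (4), and with action space $\mathcal P$ in Theorem 11. In both cases the unrestricted Bayes rule is the posterior mean, which lies in the action space. Randomisation is unnecessary because the loss is convex in the action.

**Proof of Lemma 4.** Cover $\Theta$ by finitely many open balls of radius $\epsilon$ with centres $\theta_j$. Let $(w_j)$ be a continuous partition of unity subordinate to this cover. Given $\theta\sim\rho$, draw $J$ with probabilities $w_j(\theta)$, independently of $Y$. By (2) and (5),
$$0\le I(\rho)-I(J;Y)=I(\theta;Y\mid J)\le L\epsilon^2 .$$
The maps $\theta\mapsto w_j(\theta)P_\theta$ are continuous in total variation on a compact space. Weak convergence of priors therefore implies convergence of the law of $(J,Y)$ in total variation. Since $J$ takes finitely many values, $I(J;Y)$ converges too. Hence $I$ is a uniform limit of continuous functions on the weakly compact set of priors, and it attains its maximum.

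Let $\pi$ be a maximiser, and put $\rho_t=(1-t)\pi+t\delta_\theta$ for $t\in(0,1)$. By (2),
$$I(\pi)\ge I(\rho_t)\ge(1-t)I(\pi)+t\,\mathrm{KL}(P_\theta\|P_{\rho_t}).$$
So $\mathrm{KL}(P_\theta\|P_{\rho_t})\le I(\pi)$. Letting $t\to0$ and using lower semicontinuity gives $D_\pi(\theta)\le I(\pi)$. Equality holds almost surely because $\int D_\pi\,d\pi=I(\pi)$. ∎

## Appendix B. Proof of Proposition 3

Rescale the observation to $ag+Z$, where $a=\sqrt\eta$ and $Z\sim\mathcal N(0,I)$. Put $a_0=\sqrt{2\log n}$ and $w=\sqrt{8\log\log n}$.

*Upper bound on the capacity.* Let $a\in[a_0,2a_0]$ and
$$q=(1-\tfrac1n)\,\mathcal N(0,1)+\tfrac1n\,\mathcal N(0,1+a^2).$$
For $0\le t\le a$, keeping one mixture component at a time gives
$$\mathrm{KL}(\mathcal N(t,1)\|q)\le\min\big\{\tfrac12t^2+\tfrac2n,\ \log n+\tfrac12\log(1+a^2)\big\}.$$
Let $t_i=ag_i$, so that $\sum_it_i\le a$. If some $t_i$ exceeds $a_0$, we use the second bound for that coordinate. The squares of the other coordinates then sum to at most $(a-a_0)^2$. If no $t_i$ exceeds $a_0$, convexity gives $\sum_it_i^2\le a_0^2+(a-a_0)^2$. In both cases, (2) with $Q=q^{\otimes n}$ yields
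$$\Gamma(a^2)\le\log n+\tfrac12(a-a_0)^2+\tfrac12\log(1+a^2)+2.$$

*Lower bound on the capacity.* Let $a=a_0+w$, and take the uniform prior on $e_1,\dots,e_n$. Thresholding at $a_0+w/2$ identifies the vertex except with probability at most
$$e^{-w^2/8}+ne^{-(a_0+w/2)^2/2}\le2/\log n.$$
Fano's inequality gives $\Gamma((a_0+w)^2)\ge\log n-3$.

*Conclusion.* The monotone function $\Gamma$ increases by $O(\log\log n)$ on the interval $T=[(a_0+w)^2,(a_0+2w)^2]$. It is differentiable almost everywhere, and $\int_T\Gamma'$ is at most this increase. Since $\int_Td\eta/\eta$ is of order $w/a_0$, some $\eta\in T$ satisfies
$$\eta\Gamma'(\eta)=O\big((a_0/w)\log\log n\big)=O\big(\sqrt{\log n\,\log\log n}\big).$$
By (3), $\Gamma(\eta/4)\le\eta/8=(\frac14+o(1))\log n$. Theorem 2 now gives $\eta M(\eta)\ge(\frac34-o(1))\log n/\log2$, which exceeds $\log n$ for large $n$. ∎

**Remark.** A similar example shows that the bound $V\le CM(\eta)$ fails without star-shapedness. Take $\mathcal F=\{0,e_1,\dots,e_n\}$ and $a=\frac32a_0$. Thresholding at $\frac54a_0$ shows that $M(\eta)\to0$. By concavity of $I$, there is a reference prior that is symmetric in the $e_i$. By (6), it gives the origin mass at most $e^{-\Gamma(\eta)}\le e^3/n$. When $f^\star=0$, the posterior odds against the origin are therefore at least a constant times $\exp(a\max_iZ_i-a^2/2)$. This tends to infinity in probability, so $V\to1$.

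## Appendix C. Proof of Theorem 8

Rescale so that $\eta=1$, and write $\pi=\pi_1$ and $M=M(1/8)$. For $u=g-f^\star$, put $\ell(g)=\langle\varepsilon,u\rangle-\frac12\|u\|^2$. Define
$$Z=\int e^{\ell/2}\,d\pi,\qquad A=\int e^{\ell/2+\|u\|^2/16}\,d\pi,\qquad X=\int\|u\|^2\,dQ .$$
Since $dQ=Z^{-1}e^{\ell/2}d\pi$, Jensen's inequality gives $e^{X/16}\le A/Z$.

Sub-Gaussianity implies $\mathbb Ee^{\ell/2}\le e^{-\|u\|^2/8}$. By the Donsker–Varadhan formula, (6) and Lemma 4,
$$\log\mathbb EA\le\log\int e^{-\|u\|^2/16}\,d\pi\le-\Gamma(1)+\sup_\rho\Big\{\gamma_\rho(1)-\frac1{16}\int\|u\|^2\,d\rho\Big\}.$$
By (3) and Lemma 1, the supremum is at most $\sup_\rho\gamma_\rho(1,1/8)\le\frac7{16}M$.

To control $Z$, let $\bar\rho$ be the averaged posterior at $f^\star$ in the *Gaussian* model. This is a deterministic measure. Lemmas 4 and 5 give $\mathrm{KL}(\bar\rho\|\pi)\le\Gamma(1)$, and Theorem 7 gives $V=\int\|u\|^2d\bar\rho\le5M$. With $\bar u=\int u\,d\bar\rho$, the Donsker–Varadhan formula yields
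$$-\log Z\le\Gamma(1)+\tfrac14V-\tfrac12\langle\varepsilon,\bar u\rangle .$$
Since $\|\bar u\|^2\le V$, it follows that
$$\log\mathbb EZ^{-1}\le\Gamma(1)+\tfrac38V\le\Gamma(1)+\tfrac{15}8M .$$

As in Catoni (2007) and Flynn (2025), we combine the two estimates by Cauchy–Schwarz. The capacity cancels, and
$$\mathbb Ee^{X/32}\le(\mathbb EA)^{1/2}(\mathbb EZ^{-1})^{1/2}\le e^{37M/32}.$$
Markov's inequality finishes the proof. ∎

## Appendix D. Proofs for Section 5

Under Assumption 1, the members of $\mathcal P$ are mutually absolutely continuous. We take one of them as the dominating measure, so that all their densities are positive almost everywhere.

### D.1 Proof of Proposition 9

We use a test function of the kind developed by Birgé (1983) and Baraud (2011).

**Lemma 12.** *For positive densities $p^\star,p,q$, let $\phi_q=\log\frac{\sqrt{p^\star}+\sqrt q}{2\sqrt{p^\star}}$. Then*
$$\int p^\star e^{\phi_q}=1-\tfrac14h^2(p^\star,q),\qquad\int pe^{-\phi_q}\le1-\tfrac14h^2(p^\star,q)+h^2(p,q).$$

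*Proof.* Write $a=\sqrt{p^\star}$, $v=\sqrt q$ and $w=\sqrt p$. The equality follows from $\int av=1-\frac12h^2(p^\star,q)$. For the inequality, integrate the identity
$$\frac{2aw^2}{a+v}=w^2+\frac{v(a-v)}2+(w-v)^2-\frac{2v}{a+v}\Big(w-\frac{a+v}2\Big)^2$$
and discard the last term. ∎

**Proof of Proposition 9.** Write $\gamma=\gamma_{\bar\rho,n}$, and let $(p,Y)\sim\mu$. Given $p$, draw $Y'\sim p^{\otimes n}$ independently of $Y$. Define
$$q=\frac1n\sum_{k=0}^{n-1}\mathbb E[p\mid Y'_{1:k}],\qquad G=\sum_{i=1}^n\phi_q(Y_i).$$
Convexity and the chain rule give
$$\mathbb Eh^2(p,q)\le\mathbb E\,\mathrm{KL}(p\|q)\le\gamma/n .$$
Data processing gives $I(Y;Y')\le I(p;Y')=\gamma$.

We apply the Donsker–Varadhan formula and Lemma 12 twice. First, condition on $Y'$ and compare the conditional law of $Y$ with its marginal law $(p^\star)^{\otimes n}$. This gives
$$\mathbb EG\le\gamma-\tfrac n4\mathbb Eh^2(p^\star,q).$$
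Since $G\ge-n\log2$, it also shows that $G$ is integrable. Second, condition on $(p,Y')$ and compare the conditional law $\mu_p$ of $Y$ with $p^{\otimes n}$. This gives
$$-\mathbb EG\le\kappa-\tfrac n4\mathbb Eh^2(p^\star,q)+\gamma .$$
Adding the two bounds, we obtain $n\mathbb Eh^2(p^\star,q)\le2\kappa+4\gamma$. The claim follows from $h^2(p,p^\star)\le\frac32h^2(p^\star,q)+3h^2(p,q)$. ∎

### D.2 Proof of Theorem 11

Throughout this subsection, $\mathcal P$ satisfies the hypotheses of Theorem 11. In particular, it contains the mean of every prior. Assumption 1 holds with $B=4b$, because
$$\mathrm{KL}(p\|q)\le\int\frac{(p-q)^2}q\le4b\,h^2(p,q).$$

For $p,q,u\in\mathcal P$ and $t\in(0,1]$, we have
$$\mathrm{KL}\big(tp+(1-t)u\,\big\|\,tq+(1-t)u\big)\ge\frac{t^2}{t+(1-t)b}\,\mathrm{KL}(p\|q).\tag{9}$$
Indeed, Taylor's formula gives $\mathrm{KL}(p\|q)=\int_0^1(1-r)\int(p-q)^2/p_r\,dr$, where $p_r=q+r(p-q)\in\mathcal P$. Apply this to both sides of (9) and use $u\le bp_r$.

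**Lemma 13.** *Fix $u\in\mathcal P$ and $t\in(0,1]$. Let $p\sim\rho$ and, given $p$, let $X_1,X_2,\dots$ be i.i.d. from $tp+(1-t)u$. If $J\sim\operatorname{Bin}(k,t)$, then*
$$I(p;X_{k+1}\mid X_{1:k})\ge\frac{t^2}b\,\mathbb E\,m_{\rho,J}.\tag{10}$$
*Consequently, for $k\ge1$ and $0\le j\le k$,*
$$M_j\le8b\Big(\frac k{j+1}\Big)^2M_k.\tag{11}$$

*Proof.* Let $\bar p=\mathbb E[p\mid X_{1:k}]$. By (9), the left-hand side of (10) is at least $(t^2/b)\,\mathbb E\,\mathrm{KL}(p\|\bar p)$. The sample $X_{1:k}$ can be simulated from $J$ draws from $p$, with $J$ independent of $p$. So the risk of $\bar p$ is at least $\mathbb E\,m_{\rho,J}$, which proves (10).

Now take $t=(j+1)/(2k)$. Markov's inequality gives $\mathbb P(J\le j)\ge\frac12$. The left-hand side of (10) is a Bayes risk over $\mathcal P$, so $M_k\ge t^2m_{\rho,j}/(2b)$. Taking the supremum over $\rho$ and using the minimax theorem gives (11). ∎

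**Proof of Theorem 11.** The posterior bound follows from Theorem 10, the inequality $\mathrm{KL}\le4bh^2$, and (11) with $k=n$ and $j=\lfloor n/(96b)\rfloor$. Also,
$$\Gamma_{2n}-\Gamma_n\le\gamma_{\pi_{2n},2n}-\gamma_{\pi_{2n},n}\le nM_n .$$

For the reverse inequality, we use superposition again. Put $s=2^{-21}b^{-5}$, $k=\lceil n/2\rceil\ge2$ and $N=n+k$. Let $p\sim\pi_n$ and $u\sim\rho$ be independent. Given $(p,u)$, let $X_1,\dots,X_{2n}$ be i.i.d. from $(1-s)p+su$. As in the proof of Theorem 2,
$$\Gamma_{2n}\ge I(p;X_{1:2n})+I(u;X_{1:2n}\mid p)$$
and
$$I(p;X_{1:2n})\ge I(p;X_{1:N})\ge I(p;X_{1:N}\mid u)-I(u;X_{1:N}\mid p).$$
Therefore
$$\Gamma_{2n}\ge I(p;X_{1:N}\mid u)+\sum_{i=N}^{2n-1}I(u;X_{i+1}\mid X_{1:i},p).\tag{12}$$
The sum has $\lfloor n/2\rfloor\ge n/3$ terms. By (10), with the roles of $p$ and $u$ exchanged, each term is at least $(s^2/b)\,m_{\rho,2n}$.

To bound the first term in (12), fix $u$ and set
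$$c=\frac{(1-s)^2}{1-s+sb},\qquad\text{so that}\qquad1-c\le2bs.$$
Let $\tilde X_i$ be a draw from $p$ with probability $c$, and an erasure symbol otherwise. By (9), $I(p;X_i)\ge I(p;\tilde X_i)$ for every law of $p$ on $\mathcal P$. This is the "more capable" ordering of Körner and Marton (1977). It applies in particular to the conditional law of $p$ given the other observations. By the chain rule, we can thus replace the $X_i$ by the $\tilde X_i$ one at a time without increasing the mutual information.

Let $E$ be the number of erasures. When $E\le k$, at least $n$ draws from $p$ remain. Since $\Gamma_n\le nM_0$, we obtain
$$I(p;X_{1:N}\mid u)\ge\Gamma_n\,\mathbb P(E\le k)\ge\Gamma_n-nM_0\,\mathbb P(E>k).$$
As $N\le3k$, a union bound gives
$$\mathbb P(E>k)\le2^N(2bs)^{k+1}\le\tfrac18(16bs)^{k+1}.$$
By (11), $M_0\le32bn^2M_{2n}\le128bk^2M_{2n}$. Since $16bs\le\frac14$ and $k\ge2$, we also have $k^2(16bs)^{k-2}\le4$. Combining these estimates,
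$$M_0\,\mathbb P(E>k)\le64b(16bs)^3M_{2n}=\frac{s^2}{8b}M_{2n}.$$

Substitute into (12) and take the supremum over $\rho$. This gives
$$\Gamma_{2n}-\Gamma_n\ge\Big(\frac13-\frac18\Big)\frac{s^2}b\,nM_{2n}.$$
Finally, (11) gives $M_n\le32bM_{2n}$, which completes the proof. ∎
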